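\documentclass[11pt,a4paper]{amsart}
\usepackage{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage{hyperref}
\setenumerate[1]{label=\arabic*.}
\numberwithin{equation}{section}

\newtheorem{definition}{Definition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]
\newtheorem{assumption}{Assumption}[section]

\DeclareMathOperator{\Div}{div}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}
\DeclareMathOperator{\Van}{Van}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Uad}{U_{\mathrm{ad}}}
\newcommand{\Err}{\mathcal{E}}
\newcommand{\Eopt}{\mathcal{E}_{\mathrm{opt}}}

\title[Sharp forecast error rates for linear $4D$-VAR]{Sharp Forecast Error Rates for Linear $4D$-VAR with Nondegenerate Networks of Pointwise Observations}
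\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We determine the accuracy of four-dimensional variational data assimilation ($4D$-VAR) for linear autonomous diffusion equations that are observed at finitely many fixed stations during a window $(0,T)$, with initial states in a bounded set. Under a spectral nondegeneracy assumption, data errors of size $\delta\to0$ cause a worst-case forecast error at time $t_*$ equal to $\delta^{\theta+o(1)}$, $\theta=\frac2\pi\arcsin\big(\tanh(2\pi\nu T)\tanh(2\pi\nu t_*)\big)$, in dimension $d=2$, and equal to $\exp\big(-(8+o(1))\nu t_*\sqrt{2\pi T\log(1/\delta)}\big)$ for $d=3$. Here $\nu$ is the number of stations divided by the volume in Weyl's law. No other method has a better rate. We verify the assumption for almost every network in almost every rectangle and box. For a dense set of potentials, we also verify it for almost every network in cylinders of almost every height, and for almost every single station in an arbitrary smooth domain. Without the assumption, we show that no finite network attains a H\"older rate for $d=3$.
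\end{abstract}
\maketitle

\section{Introduction}
A data assimilation (DA) method combines a dynamical model with noisy measurements, and it is judged by the forecast that it delivers. Four-dimensional variational DA ($4D$-VAR), which goes back to Le Dimet and Talagrand~\cite{LT}, starts this forecast from the initial state that best fits both a background guess and the data of a whole time window. Castro, De los Reyes and Neitzel~\cite{CDN} analyzed the method in function space for an $L^2$-background term and finitely many stations $x_1,\dots,x_M$ at fixed positions in a domain $\Omega\subset\R^d$, $d=2,3$. For a linear model, their problem reads
\begin{equation}\label{eq:P}\tag{P}
\begin{aligned}
&\min_{u\in\Uad}\ \frac1{2\delta^2}\int_0^T\sum_{k=1}^M[y(x_k,t)-z_k(t)]^2\,dt+\frac12\|u-u_b\|_{B^{-1}}^2\\
&\text{subject to}\quad \partial_ty+Ay=\ell,\quad y(0)=u.
\end{aligned}
\end{equation}
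We have made the size $\delta$ of the observation error explicit, which amounts to a rescaling of the background covariance $B$. Existence of solutions and optimality conditions are established in~\cite{CDN}, also for semilinear models. Our subject is the question that comes next: how far is the resulting forecast from the true state, and how does this distance depend on the noise, the window and the stations?

For richer observations the answer is well understood. The heat equation is observable from open sets~\cite{LR}, so the forecast error is $O(\delta)$. Estimates of this kind underlie the numerical analysis of DA in, e.g.,~\cite{BIO}. Observability extends to sets of Hausdorff dimension larger than $d-1$, see~\cite{GLMO}, and~\cite{YL} for related stability estimates for initial data. Pointwise observations are also classical for $d=1$. There $\sum1/\lambda_j<\infty$ holds for the eigenvalues of $A$, so that the exponentials $e^{-\lambda_jt}$ have a biorthogonal family~\cite{FR}. We refer to~\cite{Dol} for observability from one point, to~\cite{DZ} for optimal recovery of the initial state, and to~\cite{ABGT} for the effect of close eigenvalues.

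For $d\ge2$ the series $\sum1/\lambda_j$ diverges, and this approach breaks down by M\"untz's theorem. Exact data still determine the state under a rank condition on the eigenspaces~\cite{Sak}, but the heat equation is not observable from any finite set~\cite[Proposition~3.3]{GLMO}. We are not aware of a sharp stability estimate between these two qualitative statements.

We prove such estimates, with exact constants in the exponent, for networks that are \emph{nondegenerate} in the sense of Assumption~\ref{ass:nd}. Let $\Err(\delta)$ be the worst-case $L^2$-error of the $4D$-VAR forecast at a time $t_*>0$. Let $\nu$ be the number of stations per unit volume, which is $M/|\Omega|$ for $A=-\Delta+V$. As $\delta\to0$, Theorems~\ref{thm:2d} and~\ref{thm:3d} give
\begin{align}
\Err(\delta)&=\delta^{\theta+o(1)},\quad \theta=\frac2\pi\arcsin\big(\tanh(2\pi\nu T)\tanh(2\pi\nu t_*)\big),&&d=2,\label{eq:law2}\\
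\Err(\delta)&=\exp\Big(-(8+o(1))\,\nu t_*\sqrt{2\pi T\log(1/\delta)}\Big),&&d=3.\label{eq:law3}
\end{align}
The same asymptotics hold for the best of all methods. Thus a single nondegenerate station yields a H\"older rate in the plane, whereas in three dimensions doubling the number of correct digits in the forecast takes four times as many correct digits in the data. Among nondegenerate configurations, the rates depend neither on the shape of the domain nor on the positions of the stations.

Some assumption is needed, since on a square every finite network misses an eigenfunction altogether~\cite[Proposition~3.2]{GLMO}. Theorem~\ref{thm:generic} verifies ours for the heat equation on almost every rectangle and box, for every $M$ and almost all positions. For a dense set of potentials $V$, it also covers cylinders of almost every height over any smooth cross-section, and arbitrary smooth domains if $M=1$, again for almost all positions. We do not verify the assumption for $M\ge2$ on domains without product structure, and we do not treat semilinear models. The failure of H\"older rates for $d=3$ needs no nondegeneracy and holds for all networks and all coefficients admitted in~\cite{CDN}, see Proposition~\ref{prop:universal}.

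The proofs replace biorthogonal families by maximum principles in complex time. A classical theme of P\'olya and Mandelbrojt~\cite{Man} is that a Dirichlet series shows its full growth in every horizontal strip whose width exceeds $2\pi$ times the density of its exponents. We prove a version for vector-valued series in which only the \emph{local} density \emph{per station} counts. For $d=2$ this density is constant, the data behave as if they were periodic in imaginary time, and $\theta$ is a harmonic measure. For $d=3$ the density grows, and we are led to a free boundary problem with an explicit solution. It is akin to the constrained equilibrium problems for discrete orthogonal polynomials~\cite{Rak}.

Section~\ref{sec:prelim} contains the setting and the nondegeneracy assumption. In Section~\ref{sec:sums} we derive from it the inequalities for exponential sums on which the analysis rests. Sections~\ref{sec:2d} and~\ref{sec:3d} treat the dimensions two and three, and Section~\ref{sec:generic} verifies the assumption.

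\section{Standing assumptions and preliminaries}\label{sec:prelim}
We write $\|\cdot\|$ for $L^2$-norms, $a\cdot b=\sum_ka_kb_k$ for $a,b\in\C^M$, and
\[
L:=\log(1/\delta).
\]
The letter $c$ stands for positive constants that may change from line to line. They may depend on the data of the problem and on fixed auxiliary parameters such as $\eps$, but not on the quantity that tends to a limit.

\subsection{The model problem and its forecast error}
\begin{assumption}\label{ass:data}\hfill
\begin{enumerate}
\item $\Omega\subset\R^d$, $d=2,3$, is a bounded Lipschitz domain, $x_1,\dots,x_M\in\Omega$, and $T,t_*>0$.
\item $A=-\Div\kappa\nabla+V$ carries homogeneous Dirichlet conditions. The coefficient $\kappa\in L^\infty(\Omega;\R^{d\times d})$ is symmetric and uniformly elliptic, and $0\le V\in L^\infty(\Omega)$.
\item $\Uad\subset L^2(\Omega)$ is closed, convex and bounded, and contains a ball of $L^\infty(\Omega)$ centered at $0$. Moreover $u_b\in L^2(\Omega)$, and $B^{-1}$ is bounded, self-adjoint and coercive on $L^2(\Omega)$.
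\end{enumerate}
\end{assumption}
This includes the $L^\beta$-balls that serve as $\Uad$ in~\cite{CDN}. Let $\lambda_1\le\lambda_2\le\dots$ be the eigenvalues of $A$, let $\phi_j$ be real orthonormal eigenfunctions, and put $\Phi_j:=(\phi_j(x_1),\dots,\phi_j(x_M))$. The functions $e^{-tA}u$, $t>0$, are continuous in $\Omega$, and by the min-max principle and the heat kernel bounds in~\cite{Dav},
\begin{equation}\label{eq:basic}
\lambda_j\asymp j^{2/d},\qquad \|e^{-tA}u\|_{L^\infty}\le ct^{-d/4}\|u\|,\qquad \|\phi_j\|_{L^\infty}\le c\lambda_j^{d/4}.
\end{equation}
The known source $\ell$ adds the same term to the model state and to the data, so we set $\ell=0$. With $u_j:=(u,\phi_j)$, the observation of the state is
\[
(Hu)(t):=\sum_ju_j\Phi_je^{-\lambda_jt},\qquad \re t>0.
\]
The data are $z=Hu^\dagger+e$, where $u^\dagger\in\Uad$ is the true initial state and $\|e\|\le\delta$ in $L^2(0,T;\R^M)$. The cost in~\eqref{eq:P}, regarded as a function on $L^2(\Omega)$ with values in $[0,\infty]$, is strongly convex, finite at $u^\dagger$, and lower semicontinuous by Fatou's lemma. Hence~\eqref{eq:P} has a unique solution $\bar u$. We compare
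\[
\Err(\delta):=\sup_{u^\dagger,e}\|e^{-t_*A}(\bar u-u^\dagger)\|
\quad\text{with}\quad
\Eopt(\delta):=\inf_{\mathcal R}\sup_{u^\dagger,e}\|\mathcal R(z)-e^{-t_*A}u^\dagger\|,
\]
where $\mathcal R$ ranges over all maps from data to $L^2(\Omega)$. As usual in optimal recovery~\cite{MR}, both quantities are governed by moduli of stability, namely
\[
E_p(\delta):=\sup\{\|e^{-t_*A}u\|:\ \|u\|_{L^p}\le1,\ \|Hu\|\le\delta\},\qquad p\in\{2,\infty\}.
\]
Admitting complex $u$ changes $E_p$ by at most a factor $2$.

\begin{lemma}\label{lem:reduction}
Let Assumption~\ref{ass:data} hold. Then $c^{-1}E_\infty(\delta)\le\Eopt(\delta)\le\Err(\delta)\le cE_2(\delta)$.
\end{lemma}
\begin{proof}
The cost of $\bar u$ is at most that of $u^\dagger$, which is bounded independently of $\delta$. Thus $\|H(\bar u-u^\dagger)\|\le c\delta$ and $\|\bar u-u^\dagger\|\le c$, which gives the last inequality. If $u$ is admissible for $E_\infty(\delta)$, then both states $\pm c^{-1}u$ belong to $\Uad$ and are consistent with $z=0$. This gives the first one.
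\end{proof}

\subsection{Nondegenerate networks}
Let $\mathcal N(\lambda):=\#\{j:\lambda_j\le\lambda\}$. We will assume Weyl's law in the form
\begin{equation}\label{eq:weyl}
\mathcal N(\lambda)=c_d\mathcal V\lambda^{d/2}+O(\lambda^{(d-1)/2}),\qquad c_1=\tfrac1\pi,\quad c_2=\tfrac1{4\pi},\quad c_3=\tfrac1{6\pi^2},
\end{equation}
with some $\mathcal V>0$. If $\kappa$ is the identity, then $\mathcal V=|\Omega|$. We set
\[
\nu:=\frac M{\mathcal V},\qquad \varrho(\lambda):=\frac1{4\nu}\ \ (d=2),\qquad \varrho(\lambda):=\frac{\sqrt\lambda}{4\pi\nu}\ \ (d=3),
\]
so that $\varrho/\pi$ is the density of eigenvalues per station. With a large integer $\lambda$ we associate a spectral window $W_\lambda$, which we wrap around the unit circle:
\[
w:=\lambda^{5/8},\qquad W_\lambda:=\{j:|\lambda_j-\lambda|\le w-1\},\qquad \xi_j:=\frac{\lambda_j-\lambda}w,\qquad \zeta_j:=e^{i\pi\xi_j}.
\]
Put $n_\lambda:=2w\varrho(\lambda)/\pi\asymp\lambda^{d/2-3/8}$. Then~\eqref{eq:weyl} implies, uniformly in $\xi\in[-1,1]$,
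\begin{equation}\label{eq:count}
\#\{j\in W_\lambda:\xi_j\le\xi\}=\tfrac{1+\xi}2Mn_\lambda+O(n_\lambda\lambda^{-1/8}).
\end{equation}
Fix $\gamma:=1/30$ and call an integer $n$ \emph{admissible} if $\lambda^{3/5}\le n\le(1-\lambda^{-\gamma})n_\lambda$. Let $X_{\lambda,n}$ be the matrix with entries $\zeta_j^{\,l}\phi_j(x_k)$, whose rows are indexed by $j\in W_\lambda$ and whose columns are indexed by $0\le l<n$, $1\le k\le M$. It maps the coefficients of a $\C^M$-valued polynomial $P$ of degree less than $n$ to the values $P(\zeta_j)\cdot\Phi_j$.

\begin{assumption}[Nondegeneracy]\label{ass:nd}\hfill
\begin{enumerate}[label=(A\arabic*)]
\item Weyl's law~\eqref{eq:weyl} holds.
\item For every $\eps>0$ there is $c$ such that $\lambda_{j+1}-\lambda_j\ge\exp(-c\lambda_j^\eps)$ for all $j$.
\item For every $\eps>0$ there is $c$ such that $|\Phi_j|\ge\exp(-c\lambda_j^{1/2+\eps})$ for all $j$.
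\item For all large integers $\lambda$ and all admissible $n$, the matrix $X_{\lambda,n}$ has a minor of order $Mn$ with modulus at least $\exp(-n^2\lambda^{-2\gamma})$.
\end{enumerate}
\end{assumption}
Condition (A4) expresses that the stations are not redundant. For $M=1$ it follows from (A1)--(A3), see Corollary~\ref{cor:one}. The particular exponents are chosen for convenience. We record two consequences. By (A2),
\begin{equation}\label{eq:sep}
|\zeta_j-\zeta_{j'}|\ge\exp(-\lambda^{o(1)})\quad\text{for distinct }j,j'\in W_\lambda.
\end{equation}
The $Mn$ singular values of $X_{\lambda,n}$ are at most $\lambda^c$, and their product dominates every minor of order $Mn$. Hence (A4) implies, for large $\lambda$, that
\begin{equation}\label{eq:rank}
\text{at most $2n\lambda^{-\gamma}$ singular values of $X_{\lambda,n}$ are smaller than $\exp(-n\lambda^{-\gamma})$.}
\end{equation}

\subsection{Tools from potential theory}
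If $f$ is holomorphic with values in $\C^M$, then $\log|f|$ is subharmonic. We use the maximum principle and the two-constants theorem as in~\cite{Ran}, and the following compactness result~\cite[Theorem~4.1.9]{HorI}. A sequence $h_n$ of subharmonic functions on a domain that is locally uniformly bounded above has a subsequence which either tends to $h\equiv-\infty$ locally uniformly, or converges in $L^1_{\mathrm{loc}}$ to a subharmonic function $h$. In both cases \emph{Hartogs' lemma} holds along the subsequence: $\limsup_n\max_Kh_n\le\max_Kh$ for compact $K$. Continuous upper bounds pass to $h$ at every point, since $h$ is the limit of its averages over small discs.

The harmonic measure of the segment $(0,T]$ in the slit half-plane $\{\re t>0\}\setminus(0,T]$ is
\begin{equation}\label{eq:hm}
\omega_T(t):=\frac2\pi\re\arcsin\frac Tt .
\end{equation}
We extend it continuously by $1$ to the segment. Finally, for small $\eps>0$ we use the smoothing
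\[
\psi(\lambda):=\frac1\eps\int_\eps^{2\eps}e^{-\lambda s}\,ds,\qquad H_\eps:=H\psi(A),
\]
and note that $e^{-2\eps\lambda}\le\psi(\lambda)\le e^{-\eps\lambda}$ for $\lambda\ge0$.

\begin{lemma}\label{lem:apriori}
Let Assumption~\ref{ass:data} hold, $\|u\|\le1$ and $\|Hu\|\le\delta$. Then
\[
|(H_\eps u)(t)|\le c\exp(-L\omega_{T-2\eps}(t))\quad\text{for }\re t>0.
\]
\end{lemma}
\begin{proof}
The function $(H_\eps u)(t)=\eps^{-1}\int_\eps^{2\eps}(Hu)(t+s)\,ds$ is bounded by $\sum_j|\Phi_j|e^{-\eps\lambda_j}$ in the half-plane and by $\eps^{-1/2}\delta$ on $(0,T-2\eps]$. Apply the two-constants theorem.
\end{proof}

\section{Exponential sums over the spectrum}\label{sec:sums}
Assumptions~\ref{ass:data} and~\ref{ass:nd} are in force throughout this section.

\subsection{The largest term of a Dirichlet series}
We begin with an inequality of Ingham type~\cite{Ing}. It allows a loss, but holds on an interval of essentially critical length.

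\begin{lemma}\label{lem:ingham}
For every $\eps\in(0,1)$ there is $J$ with the following property. If $\sum_j|b_j||\Phi_j|<\infty$ and $|b_{j_0}|=\max_j|b_j|$ for some $j_0>J$, then
\[
|b_{j_0}|\le\exp\big(\lambda_{j_0}^{d/2-1/4}\big)\max_{|y|\le(1+\eps)\varrho(\lambda_{j_0})}\Big|\sum_jb_j\Phi_je^{-i\lambda_jy}\Big|.
\]
\end{lemma}
\begin{proof}
Let $\lambda:=\lfloor\lambda_{j_0}\rfloor$ and let $n$ be the largest admissible integer. All limits refer to $j_0\to\infty$. We first construct a $\C^M$-valued polynomial $P$ of degree at most $n'=(1+o(1))n_\lambda$, with coefficients of size $e^{o(n)}$, such that
\begin{equation}\label{eq:interp}
P(\zeta_j)\cdot\Phi_j=\delta_{jj_0}\quad\text{for all }j\in W_\lambda.
\end{equation}
Let the columns of $Z$ be the left singular vectors of $X_{\lambda,n}$ whose singular values are at least $\exp(-n\lambda^{-\gamma})$. As in~\cite{GTZ}, choose a set $S$ of rows for which the square submatrix $Z_S$ has a determinant of maximal modulus. By Cramer's rule, the entries of $ZZ_S^{-1}$ have modulus at most $1$. Hence any values $P(\zeta_j)\cdot\Phi_j$, $j\in S$, are attained by a polynomial of degree less than $n$, with a loss $e^{o(n)}$ in norm. By~\eqref{eq:count} and~\eqref{eq:rank}, $\#(W_\lambda\setminus S)=O(n\lambda^{-\gamma})$.

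Put $p_0:=\Phi_{j_0}/|\Phi_{j_0}|^2$ and choose $P_1$ in this way with $P_1(\zeta_j)\cdot\Phi_j=p_0\cdot\Phi_j/(\zeta_j-\zeta_{j_0})$ for $j\in S\setminus\{j_0\}$. Then
\[
P(\zeta):=\big(p_0-(\zeta-\zeta_{j_0})P_1(\zeta)\big)\prod_{j\in W_\lambda\setminus(S\cup\{j_0\})}\frac{\zeta-\zeta_j}{\zeta_{j_0}-\zeta_j}
\]
satisfies~\eqref{eq:interp}. Its coefficients are $e^{o(n)}$ by (A3), \eqref{eq:sep} and $n\ge c\lambda^{5/8}$.

Next we suppress the eigenvalues outside the window. With $m:=\lfloor\eps\varrho(\lambda)w/8\rfloor\asymp n$, let
\[
F(x):=P\big(e^{i\pi(x-\lambda)/w}\big)\,e^{-i\pi n'(x-\lambda_{j_0})/(2w)}\left(\frac{\sin(4(x-\lambda_{j_0})/w)}{4(x-\lambda_{j_0})/w}\right)^m .
\]
This is the Fourier transform of a vector measure of total variation $e^{o(n)}$, supported in $|y|\le\pi n'/(2w)+4m/w\le(1+\eps)\varrho(\lambda_{j_0})$. We have $F(\lambda_j)\cdot\Phi_j=\delta_{jj_0}$ for $j\in W_\lambda$. For the other indices $|\lambda_j-\lambda_{j_0}|\ge w-2$, so~\eqref{eq:basic} gives
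\[
\sum_{j\notin W_\lambda}|F(\lambda_j)\cdot\Phi_j|\le e^{o(n)}3^{-m}\le\tfrac12.
\]
Therefore $\frac12|b_{j_0}|\le|\sum_jb_jF(\lambda_j)\cdot\Phi_j|$, and the right-hand side is at most $e^{o(n)}$ times the maximum in the statement. Since $n\asymp\lambda^{d/2-3/8}$, the claim follows.
\end{proof}

We apply this after a rescaling. For a large spectral parameter $\Lambda$ we always write
\begin{equation}\label{eq:scales}
r:=\varrho(\Lambda),\qquad N:=\Lambda r\asymp\Lambda^{d/2}.
\end{equation}
Consider a sequence $\Lambda\to\infty$ and coefficients $|a_j|\le1$ that depend on $\Lambda$. Put
\begin{equation}\label{eq:hmu}
f(t):=\sum_ja_j\Phi_je^{-\lambda_jt},\quad h_\Lambda(z):=\frac{\log|f(rz)|}N,\quad \mu_\Lambda(s):=\frac1N\log\max_j|a_j|e^{-\lambda_jrs}.
\end{equation}
Let $\mathcal I:=(0,\infty)$. If $a_j=0$ for all $\lambda_j>c\Lambda$, we may take $\mathcal I:=\R$ instead.

\begin{proposition}\label{prop:strip}
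Suppose that $\mu_\Lambda(s)$ is bounded below for one $s\in\mathcal I$. Along a subsequence, $\mu_\Lambda$ converges locally uniformly on $\mathcal I$ to a convex nonincreasing function $\mu$, and $h_\Lambda$ converges in $L^1_{\mathrm{loc}}(\{\re z\in\mathcal I\})$ to a subharmonic function $h$ with $h(s+iy)\le\mu(s)$. For each $s\in\mathcal I$ there is $y_s$ such that
\[
h(s+iy_s)=\mu(s),\qquad |y_s|\le1\ \ (d=2),\qquad y_s^2\le|\mu'_-(s)|\ \ (d=3),
\]
where $\mu'_-$ denotes the left derivative.
\end{proposition}
\begin{proof}
The functions $\mu_\Lambda$ are convex, nonincreasing and locally bounded above. By hypothesis there is an index with $\lambda_j=O(\Lambda)$ and $\log|a_j|=O(N)$, so they are locally bounded below as well. This gives $\mu$. For $\eta>0$,
\[
|f(r(s+iy))|\le e^{N\mu_\Lambda(s-\eta)}\sum_j|\Phi_j|e^{-\eta r\lambda_j},
\]
and the sum is bounded. This gives a limit $h\le\mu(\re z)$. The remaining claim will in particular exclude $h\equiv-\infty$.

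Fix $s$ and a small $\eps$, take $J\ge3$ as in Lemma~\ref{lem:ingham}, and put $p(\lambda):=\prod_{j\le J}(\lambda-\lambda_j)$. Then $\sum_{j>J}|\Phi_j|/p(\lambda_j)<\infty$. Let
\[
m:=e^{N\mu_\Lambda(s)},\qquad b_j:=p(\lambda_j)a_je^{-\lambda_jrs},\qquad |b_{j_0}|=\max_j|b_j|.
\]
Along a further subsequence, one of two cases occurs.

If $|b_{j_0}|=o(m)$, then the terms with $j>J$ contribute $o(m)$ to $f$ on $[rs,rs+\eps]$, and the maximum defining $m$ is attained for some $j\le J$. The functions $\Phi_je^{-\lambda_jt}$, $j\le J$, are linearly independent on $[0,\eps]$ by (A2) and (A3). Hence $|f|\ge cm$ somewhere in $[rs,rs+\eps]$.

If $|b_{j_0}|\ge cm$, then $j_0>J$. For each small $\eta>0$ we have
\[
cm\le p(\lambda_{j_0})e^{-\eta r\lambda_{j_0}}e^{N\mu_\Lambda(s-\eta)},
\]
and therefore $\limsup\lambda_{j_0}/\Lambda\le|\mu'_-(s)|$. Lemma~\ref{lem:ingham} yields a point $rs+iy$ with $|y|\le(1+\eps)\varrho(\lambda_{j_0})$ at which $|p(-\partial_t)f|\ge me^{-o(N)}$. By Cauchy's estimates, $|f|\ge me^{-o(N)}$ at some point within distance $\eps$ of it.

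Now $\varrho(\lambda_{j_0})/r=(\lambda_{j_0}/\Lambda)^{d/2-1}$. In both cases, Hartogs' lemma shows that $h\ge\mu(s)$ at a point within distance $O(\eps)$ of the vertical segment in the statement. Let $\eps\to0$ and use the upper semicontinuity of $h$.
\end{proof}

\subsection{A sampling inequality}
The next two results are needed only for the lower bound in three dimensions. Let $\mathsf Q:=\{|\re z|\le1,\ |\im z|\le1\}$ and $\chi_D(z):=(1-z^2)e^{-Dz^2}$. By $\mathcal T_m$ we denote the space of trigonometric polynomials $\sum_{|l|\le m}p_le^{i\pi lz}$ with $p_l\in\C^M$.

\begin{lemma}\label{lem:approx}
Let $D>0$, and let $G$ be holomorphic near $\mathsf Q$ with $|G(z)|\le e^{(\pi m-2D)|\im z|}$ on $\mathsf Q$. Then there is $P\in\mathcal T_m$ with $|\chi_DG-P|\le ce^{-D}$ on $[-1,1]$, where $c$ is an absolute constant.
\end{lemma}
\begin{proof}
For $l>m$, move the path in $\int_{-1}^1\chi_DGe^{-i\pi lz}\,dz$ to the lower half of $\partial\mathsf Q$. The integrand is at most $3ye^{-D}e^{-\pi(l-m)y}$ at $z=\pm1-iy$, and at most $3e^{-D}e^{-\pi(l-m)}$ on the bottom side. Thus the $l$th Fourier coefficient of $\chi_DG$ is at most $ce^{-D}(l-m)^{-2}$. For $l<-m$ use the upper half. Let $P$ be the $m$th partial sum of the Fourier series.
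\end{proof}

\begin{lemma}\label{lem:sampling}
Fix $\eps\in(0,1)$ and consider a sequence of real numbers $\lambda_*\to\infty$, with $\lambda:=\lfloor\lambda_*\rfloor$ and $w=\lambda^{5/8}$. Let $\sigma$ and $G$ depend on $\lambda_*$, where $\eps\le\sigma\le(1-\eps)\varrho(\lambda_*)$ and $G$ is an entire $\C^M$-valued function with
\[
|G(\lambda_*+\xi)|\le|G(\lambda_*)|\,e^{\sigma|\im\xi|+o(\sigma w)}\quad\text{uniformly for }|\xi|\le2w.
\]
Then, eventually, $|G(\lambda_*)|\le e^{\sigma w}\max_{j\in W_\lambda}|G(\lambda_j)\cdot\Phi_j|$.
\end{lemma}
\begin{proof}
Suppose that along a subsequence $|G(\lambda_*)|=1$ and the maximum is smaller than $e^{-\sigma w}$. Put $D:=\eps\sigma w/8$ and $m:=\lceil(\sigma w+2D)/\pi\rceil$, and apply Lemma~\ref{lem:approx} to $z\mapsto G(\lambda+wz)$. Since $D/w^2\to0$, we obtain $P\in\mathcal T_m$ with
\[
\max_{[-1,1]}|P|\ge\tfrac12,\qquad |P(\xi_j)\cdot\Phi_j|\le e^{-D/2}\quad(j\in W_\lambda).
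\]
From this one approximate null vector we produce many. Let $n_1:=\lfloor m/\log^2\lambda\rfloor$, and let $p$ be a scalar polynomial of degree less than $n_1$ with maximal modulus $1$ on the unit circle. By Bernstein's inequality, $|P|\ge1/4$ on an interval of length $c/m$. Lagrange interpolation at $n_1$ equidistant points of this interval shows that $|p(e^{i\pi z})|\ge e^{-cn_1\log\lambda}=e^{-o(D)}$ at one of them.

The products $e^{i\pi mz}p(e^{i\pi z})P(z)$ are polynomials in $e^{i\pi z}$ of degree less than $n:=2m+n_1$. By the preceding estimates they span a space of dimension $n_1$ on which $X_{\lambda,n}$ has norm at most $e^{-D/4}$. We have $n\asymp D$ and $c\lambda^{5/8}\le n\le(1-\eps/2)n_\lambda$, so $n$ is admissible. Since $n_1>2n\lambda^{-\gamma}$ for large $\lambda$, this contradicts~\eqref{eq:rank}.
\end{proof}

\section{$4D$-VAR Problem: Two-dimensional case}\label{sec:2d}
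Here $r=1/(4\nu)$ is constant. We choose $\Lambda:=L/r$, so that $N=L$.

\subsection{Periodic comparison functions}
For a compact interval $\Sigma\subset(0,1)$, let $\omega_\Sigma$ be its harmonic measure in the unit disc slit along $\Sigma$, extended by $1$ to $\Sigma$. If $\Sigma$ increases to $(e^{-4\pi\nu T},1)$, then $\omega_\Sigma$ increases to the harmonic measure of that slit. By~\eqref{eq:hm} and a M\"obius map, the latter is $\frac2\pi\re\arcsin\big(\tanh(2\pi\nu T)\frac{1+\zeta}{1-\zeta}\big)$. In particular,
\begin{equation}\label{eq:theta}
\omega_\Sigma(-e^{-4\pi\nu t})\ \nearrow\ \theta(T,t):=\frac2\pi\arcsin\big(\tanh(2\pi\nu T)\tanh(2\pi\nu t)\big).
\end{equation}
Define $p(\zeta):=-\omega_\Sigma(\zeta)$ for $|\zeta|\le1$ and $p(\zeta):=K\log|\zeta|$ for $|\zeta|>1$, where $K$ exceeds $|\nabla\omega_\Sigma|$ on the unit circle. Then $p$ is continuous and subharmonic on $\C$. Its Riesz measure has mass $K$ and is carried by $\Sigma$ and the unit circle. For $1<R<2$ we work in the strip $|\im z|<R$ with
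\[
p_R(z):=p(e^{-\pi z/R}),\qquad \Sigma_R:=\{s>0:e^{-\pi s/R}\in\Sigma\}.
\]
The function $\omega_\Sigma$ is the Green potential of a positive measure on $\Sigma$, and the Green function of the disc with a pole in $(0,1)$ decreases with $|\arg\zeta|$. Hence $p_R(s+iy)$ is even in $y$ and nondecreasing for $0\le y\le R$.

\begin{lemma}\label{lem:convex}
Let $h$ be as in Proposition~\ref{prop:strip} with $d=2$, and let $v$ be either $h-p_R$ or $\max(h-p_R,0)$. If $v$ is subharmonic for $\re z\in\mathcal I$, $|\im z|<R$, then $g(s):=\sup_{|y|<R}v(s+iy)$ is convex on $\mathcal I$.
\end{lemma}
\begin{proof}
For $1\le|y|<R$ we have $h(s+iy)\le h(s+iy_s)$ and $p_R(s+iy)\ge p_R(s+iy_s)$. Thus $g(s)=\max_{|y|\le1}v(s+iy)$, which is finite and upper semicontinuous. The mean value inequality for $v$ at a maximizing point implies the same inequality for $z\mapsto g(\re z)$. This function is therefore subharmonic, which means that $g$ is convex.
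\end{proof}

\subsection{The sharp H\"older exponent}
\begin{theorem}\label{thm:2d}
Let Assumptions~\ref{ass:data} and~\ref{ass:nd} hold with $d=2$. Then
\[
\lim_{\delta\to0}\frac{\log\Err(\delta)}{\log\delta}=\lim_{\delta\to0}\frac{\log\Eopt(\delta)}{\log\delta}=\theta(T,t_*).
\]
\end{theorem}
\begin{proof}
By Lemma~\ref{lem:reduction} it suffices to bound $\limsup L^{-1}\log E_2$ from above and $\liminf L^{-1}\log E_\infty$ from below by $-\theta(T,t_*)$. In each case we start from a sequence $\delta\to0$ that realizes the limit in question, so we are free to pass to subsequences.

\emph{Upper bound.} Let $u=u_\delta$ be admissible for $E_2(\delta)$ and attain at least half of the supremum. Use~\eqref{eq:hmu} with $a_j:=\psi(\lambda_j)u_j$, that is, $f=H_\eps u$. With $s_*:=(t_*-3\eps)/r$,
\begin{equation}\label{eq:2dforecast}
\|e^{-t_*A}u\|\le\sum_j|a_j|e^{-(t_*-2\eps)\lambda_j}\le ce^{L\mu_\Lambda(s_*)}.
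\end{equation}
We may thus assume that $\mu_\Lambda(s_*)$ is bounded below, and take $h,\mu$ from Proposition~\ref{prop:strip}. By Lemma~\ref{lem:apriori}, $h(z)\le-\omega_{T-2\eps}(rz)$.

Let $\Sigma\subset(e^{-4\pi\nu T},1)$. If $\eps$ and $R-1$ are small, then $r\Sigma_R\subset(0,T-2\eps)$, and so $h\le-1=p_R$ on $\Sigma_R$. Elsewhere in the half-strip $\re z>0$, $|\im z|<R$, the function $p_R$ is harmonic. Hence $v:=\max(h-p_R,0)$ is subharmonic in the half-strip, and $0\le v\le-p_R\le1$. The function $g$ of Lemma~\ref{lem:convex} is thus convex, nonnegative and bounded on $(0,\infty)$, with $g(0+)=0$. It follows that $g=0$, and
\[
\mu(s_*)=h(s_*+iy_{s_*})\le p_R(s_*+iR)=-\omega_\Sigma(-e^{-\pi s_*/R}).
\]
Insert this in~\eqref{eq:2dforecast}, let $\eps\to0$ and $R\to1$, and use~\eqref{eq:theta}.

\emph{Lower bound.} We construct a state whose observation has prescribed complex zeros. Let $\Sigma:=[e^{-4\pi\nu(T+\eps)},e^{-2\pi\nu\eps}]$, so that $r\Sigma_R\supset[\eps,T+\eps]$. The Riesz measure of $p_R$ in the strip has mass $K$ and is carried by $\Sigma_R\cup[-iR,iR]$. Choose $\lfloor KL\rfloor$ distinct points $z_l$ in this set whose counting measures, divided by $L$, converge weakly to it. By (A1), there are $(1+o(1))MKRL$ eigenvalues below $\pi KR\Lambda$. Since $R>1$, we find coefficients supported on these eigenvalues such that
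\[
\max_j|a_j|=1,\qquad f(rz_l)=0\quad\text{for all }l.
\]
Take $h,\mu$ from Proposition~\ref{prop:strip} with $\mathcal I=\R$. Then $\mu(0)=0$ and $\mu(s)\le\pi KR|s|$ for $s<0$. The functions $h_\Lambda-L^{-1}\sum_l\log|z-z_l|$ are subharmonic. Hence $\Delta h\ge\Delta p_R$ in the strip, and $v:=h-p_R$ is subharmonic there. The convex function $g$ of Lemma~\ref{lem:convex} satisfies $g(0)=0$, $g\le1$ on $(0,\infty)$, and $g(s)\le\pi K(R-1/R)|s|$ for $s<0$. Consequently
\begin{equation}\label{eq:pinch}
-\pi K(R-1/R)s\le g(s)\le0\quad\text{for }s\ge0.
\end{equation}

Let $s_*:=(t_*+\eps)/r$ and $\eta>0$. We claim that
\begin{equation}\label{eq:claim}
\mu(s_*)\ge p_R(s_*+iR)-2\eta\quad\text{if $R$ is close to $1$.}
\end{equation}
Otherwise, the continuity of $p$ gives $v\le-\eta$ on the segments $\{s_*+iy:y_0\le|y|<R\}$, with $y_0<1$ independent of $R$. By~\eqref{eq:pinch}, $v\le0$ in the half-strip $\re z>0$, $|\im z|<1$. The two-constants theorem in this half-strip, slit along the segments, gives $v(s_*+iy)\le-c\eta$ for $|y|\le y_0$, with $c\in(0,1]$ independent of $R$. So $g(s_*)\le-c\eta$, which contradicts~\eqref{eq:pinch} for $R$ close to $1$.

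Now let $u:=\sum_ja_je^{-\eps\lambda_j}\phi_j$. Then $\|u\|_{L^\infty}\le c$ and $\|e^{-t_*A}u\|\ge e^{L\mu_\Lambda(s_*)}$. By~\eqref{eq:pinch}, $h\le-1$ on $\Sigma_R$. Since $(Hu)(t)=f(t+\eps)$, Hartogs' lemma gives $\|Hu\|\le\delta^{1-o(1)}$. After multiplication by a factor $\delta^{o(1)}$, the function $u$ is admissible for $E_\infty(\delta)$. From~\eqref{eq:claim} and~\eqref{eq:theta} we obtain
\[
\liminf L^{-1}\log E_\infty(\delta)\ge-\theta\big(T+\eps,(t_*+\eps)/R\big)-2\eta.
\]
Letting $R\to1$, $\eta\to0$ and $\eps\to0$ completes the proof.
\end{proof}

\section{$4D$-VAR Problem: Three-dimensional case}\label{sec:3d}
For a window length $S>0$ put $\Lambda(S):=8\nu\sqrt{2\pi SL}$. If $\Lambda=\Lambda(S)$, then the scales~\eqref{eq:scales} satisfy
\begin{equation}\label{eq:3dscales}
\frac{Nr}4=\frac{2SL}\pi,\qquad r\asymp L^{1/4},\qquad\Lambda\asymp L^{1/2},\qquad N\asymp L^{3/4}.
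\end{equation}
We show that $\Lambda(T)$ is the limit of spectral resolution.

\subsection{Modes below the resolution limit}
\begin{proposition}\label{prop:3dupper}
Let Assumptions~\ref{ass:data} and~\ref{ass:nd} hold with $d=3$. Then
\[
E_2(\delta)\le\exp\big(-(1-o(1))t_*\Lambda(T)\big).
\]
\end{proposition}
\begin{proof}
Let $\Lambda:=\Lambda(T-2\eps)$, let $u=u_\delta$ be admissible for $E_2(\delta)$ along any sequence $\delta\to0$, and use~\eqref{eq:hmu} with $a_j:=\psi(\lambda_j)u_j$. We will prove
\begin{equation}\label{eq:cubic}
\limsup\mu_\Lambda(s)\le-s+s^3/3\qquad(0<s<1).
\end{equation}
For $\lambda_j\le(1-s^2)\Lambda$ this gives $|a_j|\le\exp(-(\frac23s^3-o(1))N)$. Since $\Lambda=o(N)$, it follows that $\|e^{-t_*A}u\|\le e^{-cN}+e^{-t_*(1-s^2)\Lambda}$, and $s,\eps\to0$ yields the assertion.

To prove~\eqref{eq:cubic}, it suffices to bound any limit $\mu$ given by Proposition~\ref{prop:strip}. By Lemma~\ref{lem:apriori}, \eqref{eq:hm} and~\eqref{eq:3dscales}, the associated function $h$ satisfies
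\begin{equation}\label{eq:pole}
h(z)\le-\re\frac1{4z}\qquad(\re z>0).
\end{equation}
For $R>1$ and $z=s+iy$, consider $\mu_R(s):=-s/R^2+s^3/(3R^4)$ and the harmonic function
\[
h_R(z):=-\re\Big(\frac1{4z}+\frac z{2R^2}-\frac{z^3}{12R^4}\Big)=\mu_R(s)-\frac s4\Big(\frac1{|z|}-\frac{|z|}{R^2}\Big)^2.
\]
Let $\eta>0$ and suppose that $m:=\sup_{0<s\le R}(\mu(s)-\mu_R(s)-\eta s)$ is positive. Since $\mu\le0$, $\mu'_-\le0$ and $\mu_R'(R)=0$, the supremum is attained at some $s_0\in(0,R)$. There $\mu'_-(s_0)\ge\mu_R'(s_0)$, so that
\[
y_{s_0}^2\le|\mu'_-(s_0)|\le(R^2-s_0^2)/R^4<R^2-s_0^2.
\]
Thus $z_0:=s_0+iy_{s_0}$ lies in the open half-disc $\re z>0$, $|z|<R$. The subharmonic function $v:=h-h_R-\eta\re z$ satisfies $v(z_0)\ge m$, because $h(z_0)=\mu(s_0)$ and $h_R\le\mu_R$. On the semicircle we have $h_R=\mu_R$, hence $v\le m$. At the imaginary axis, including the origin, \eqref{eq:pole} gives $\limsup v\le0<m$. This contradicts the strong maximum principle. So $m\le0$, and~\eqref{eq:cubic} follows as $\eta\to0$ and $R\to1$.
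\end{proof}

\subsection{Modes above the resolution limit}
For the converse we argue by duality. Fix $S>T$ and let $\eps>0$ be so small that
\[
T':=T+2\eps<(1-4\eps)S.
\]
Let $\Lambda:=\Lambda(S)$. For $q\in L^2(0,T;\R^M)$, define the entire function
\begin{equation}\label{eq:G}
G(\lambda):=\psi(\lambda)\int_0^Tq(t)e^{-\lambda t}\,dt,\qquad\text{so that}\quad(H_\eps^*q,\phi_j)=G(\lambda_j)\cdot\Phi_j.
\end{equation}
We estimate $G(\Lambda z^2)$ by means of the barrier
\[
U(z):=\tfrac23\im\big(z^3-(z^2-1)^{3/2}\big)-2\eps\im z\quad(\im z\ge0),\qquad U(\bar z):=U(z),
\]
where $\sqrt{z^2-1}\sim z$ at infinity. The derivative of $\frac23(z^3-(z^2-1)^{3/2})$ is $2z/(z+\sqrt{z^2-1})$, so $\nabla U$ is bounded and uniformly continuous in the closed upper half-plane. There, $U-(1-2\eps)\im z$ is the Poisson integral of $\frac23(1-x^2)_+^{3/2}$. Hence $U$ is even and, for real $x$,
\begin{equation}\label{eq:U}
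\begin{gathered}
U(z)\ge(1-2\eps)|\im z|,\qquad U(x)=\tfrac23(1-x^2)_+^{3/2},\\
\partial_yU(x+i0)\le2\big(\min(x^2,1)-\eps\big).
\end{gathered}
\end{equation}

\begin{lemma}\label{lem:dual}
Let Assumptions~\ref{ass:data} and~\ref{ass:nd} hold with $d=3$. Uniformly for all $q$ with $\delta\|q\|\le1$ and $\|H_\eps^*q\|\le1$,
\[
|G(\Lambda z^2)|\le e^{NU(z)+o(N)}\quad\text{for }|\im z|\le Y:=\sqrt r.
\]
\end{lemma}
\begin{proof}
Take any sequence $\delta\to0$ and any such $q=q_\delta$. Let $m$ be the maximum of $1$ and $\sup_{x\in\R}|G(\Lambda x^2)|e^{-NU(x)}$.

\emph{Step 1: we show that}
\begin{equation}\label{eq:stripbound}
|G(\Lambda z^2)|\le me^{NU(z)}\quad\text{for }|\im z|\le Y.
\end{equation}
For $\lambda\ge0$ we have $|G(\lambda)|\le ce^{L-\eps\lambda}$ and $|G(\lambda)|\le me^{2N/3}$, so $\int_0^\infty|G|\le me^N$ for small $\delta$. The function $G$ is the Laplace transform of $\tilde q:=q*\eps^{-1}\mathbf 1_{[\eps,2\eps]}$, which is supported in $[\eps,T']$ and has norm at most $ce^L$ in $C^{1/2}(\R)$. Its Cauchy integral
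\[
\mathcal C(t):=\int\frac{\tilde q(s)}{s-t}\,ds
\]
is therefore bounded by $ce^L$. On the imaginary axis, $\mathcal C(t)=\int_0^\infty G(\lambda)e^{\lambda t}\,d\lambda$ is bounded by $me^N$. The two-constants theorem gives $|\mathcal C(t)|\le cme^Ne^{L\omega_{T'}(t)}$ for $\re t>0$.

Let $\im z=Y$ and $R:=r/(4Y)\to\infty$. The circle $|t-R|=R$ encloses $[\eps,T']$, so
\[
G(\Lambda z^2)=-\frac1{2\pi i}\oint_{|t-R|=R}\mathcal C(t)e^{-\Lambda z^2t}\,dt.
\]
On this circle $\re(1/t)=1/(2R)$. We use~\eqref{eq:3dscales} and the inequality $\re\arcsin\xi\le\arcsin\re\xi$, valid for $0\le\re\xi\le1$, to get
\[
L\omega_{T'}(t)\le(1+o(1))\frac{T'}S\frac{NY}2,\qquad \re(-\Lambda z^2t)\le R\Lambda(|z|^2-\re z^2)=\frac{NY}2.
\]
Since $T'/S<1-4\eps$ and $Y\to\infty$, this yields $|G(\Lambda z^2)|\le me^{(1-2\eps)NY}\le me^{NU(z)}$. Now $G(\Lambda z^2)$ is bounded and $U$ is harmonic in $0<\im z<Y$. The maximum principle and evenness prove~\eqref{eq:stripbound}.

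\emph{Step 2: we show that $m\le e^{o(N)}$.} We may assume $m>1$. Then the supremum is attained at some $x\ge0$, and $\lambda_*:=\Lambda x^2\le cL$. By~\eqref{eq:stripbound}, $\log m+NU$ touches the locally smooth function $\log|G(\Lambda z^2)|$ from above at $x$. This forces $\partial_yU(x+i0)\ge0$. With~\eqref{eq:U} and~\eqref{eq:3dscales} we find $\sqrt\eps\le x\le cr$. Therefore
\[
\sigma:=\frac rx\Big(\min(x^2,1)-\frac\eps2\Big)\asymp\frac rx
\quad\text{satisfies}\quad c\le\sigma\le\Big(1-\frac\eps2\Big)rx=\Big(1-\frac\eps2\Big)\varrho(\lambda_*).
\]
Let $w:=\lfloor\lambda_*\rfloor^{5/8}$. For $|\xi|\le2w$ write $\lambda_*+\xi=\Lambda z^2$ with $z$ near $x$. Then
\[
z-x=(1+o(1))\frac\xi{2\Lambda x},\qquad |z-x|\le c\frac{\sigma w}N\le c\lambda_*^{1/8}\Lambda^{-1/2}\to0.
\]
A first order expansion of $U$ at $x$ turns~\eqref{eq:stripbound} into
\[
|G(\lambda_*+\xi)|\le|G(\lambda_*)|\exp\big(\vartheta\re\xi+\sigma|\im\xi|+o(\sigma w)\big),
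\]
with a real number $\vartheta=O(\sigma)$. We apply Lemma~\ref{lem:sampling}, with a smaller $\eps$, to $G(\lambda)e^{-\vartheta(\lambda-\lambda_*)}$. Since $|G(\lambda_j)\cdot\Phi_j|\le1$ by~\eqref{eq:G}, we obtain $m\le|G(\lambda_*)|\le e^{c\sigma w}=e^{o(N)}$.
\end{proof}

The loss $e^{o(N)}$ may still be much larger than $e^{t_*\Lambda}$. We remove it by a dimension count in the spirit of Landau's density theorem~\cite{Lan}.

\begin{proposition}\label{prop:3dlower}
Let Assumptions~\ref{ass:data} and~\ref{ass:nd} hold with $d=3$. Then
\[
E_\infty(\delta)\ge\exp\big(-(1+o(1))t_*\Lambda(T)\big).
\]
\end{proposition}
\begin{proof}
We now use a wide window, with center $\lambda_*:=(1+\eps)\Lambda$ and half-width $w:=\eta\Lambda$, where $0<\eta<\eps$. Put $\sigma:=(1-\eps)r$. If $\eta$ is small enough, then~\eqref{eq:U} gives $NU(\sqrt{\lambda/\Lambda})\le\sigma|\im\lambda|$ for $\lambda\in\lambda_*+w\mathsf Q$. Let
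\[
D:=\eps\sigma w/8\asymp N,\qquad m:=\lceil(\sigma w+2D)/\pi\rceil,\qquad\xi_j:=(\lambda_j-\lambda_*)/w.
\]
Since $\varrho\ge r$ on the window, (A1) provides at least $(1-\eps/2-o(1))2Mrw/\pi$ indices with $|\xi_j|\le1-\eps/2$. This exceeds $\dim\mathcal T_m\le(1-3\eps/4+o(1))2Mrw/\pi$. As $\mathcal T_m$ is invariant under conjugation, there is a real unit vector $(b_j)$, supported on these indices, with $\sum_jb_jP(\xi_j)\cdot\Phi_j=0$ for all $P\in\mathcal T_m$.

The function $\tilde v:=\sum_jb_j\chi_D(\xi_j)\phi_j$ has norm at least $ce^{-(1-\eps/2)^2D}$. For $q$ as in Lemma~\ref{lem:dual}, that lemma and Lemma~\ref{lem:approx} give
\[
|(q,H_\eps\tilde v)|=\Big|\sum_jb_j\chi_D(\xi_j)G(\lambda_j)\cdot\Phi_j\Big|\le e^{-D+o(N)}.
\]
By homogeneity, $v:=\tilde v/\|\tilde v\|$ satisfies
\begin{equation}\label{eq:dualsmall}
|(q,H_\eps v)|\le e^{-cN}\max\big(\|H_\eps^*q\|,\delta\|q\|\big)\quad\text{for all }q.
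\end{equation}
Set $v':=(1+\delta^{-2}H_\eps^*H_\eps)^{-1}v$ and $q:=\delta^{-2}H_\eps v'$. Then $H_\eps^*q=v-v'$ and $(q,H_\eps v)=\|H_\eps^*q\|^2+\delta^2\|q\|^2$. So~\eqref{eq:dualsmall} implies $\|v-v'\|\le e^{-cN}$ and $\|H_\eps v'\|\le\delta$. For $u:=\psi(A)v'$ we conclude
\[
\|u\|_{L^\infty}\le c,\qquad\|Hu\|\le\delta,\qquad\|e^{-t_*A}u\|\ge\tfrac12e^{-(t_*+2\eps)(1+2\eps)\Lambda(S)}.
\]
It remains to let $\eps\to0$ and then $S\to T$.
\end{proof}

\subsection{The sharp rate and its consequences}
\begin{theorem}\label{thm:3d}
Let Assumptions~\ref{ass:data} and~\ref{ass:nd} hold with $d=3$. Then
\[
\lim_{\delta\to0}\frac{\log\Err(\delta)}{\sqrt{\log(1/\delta)}}=\lim_{\delta\to0}\frac{\log\Eopt(\delta)}{\sqrt{\log(1/\delta)}}=-8\nu t_*\sqrt{2\pi T}.
\]
\end{theorem}
\begin{proof}
Combine Lemma~\ref{lem:reduction} with Propositions~\ref{prop:3dupper} and~\ref{prop:3dlower}.
\end{proof}

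Both theorems also determine which part of the initial state is recovered. Let $\Pi_\lambda$ be the spectral projection of $A$ for $[0,\lambda]$, and put
\[
\Lambda_\delta:=4\nu\tanh(2\pi\nu T)L\quad(d=2),\qquad\Lambda_\delta:=8\nu\sqrt{2\pi TL}\quad(d=3).
\]

\begin{corollary}
Let Assumptions~\ref{ass:data} and~\ref{ass:nd} hold and let $\eta\in(0,1)$. There is $c>0$ such that $\|\Pi_{(1-\eta)\Lambda_\delta}(\bar u-u^\dagger)\|\le e^{-c\Lambda_\delta}$ for small $\delta$, uniformly in $u^\dagger$ and $e$. No method recovers $\Pi_{(1+\eta)\Lambda_\delta}u^\dagger$ with a worst-case error of this form.
\end{corollary}
\begin{proof}
By Theorems~\ref{thm:2d} and~\ref{thm:3d}, $\log\Err(\delta)/(t_*\Lambda_\delta)$ and $\log\Eopt(\delta)/(t_*\Lambda_\delta)$ have a common limit as $\delta\to0$, and this limit tends to $-1$ as $t_*\to0$. The first error is at most $e^{t_*(1-\eta)\Lambda_\delta}\Err(\delta)$, so a small $t_*$ proves the first claim. A method as in the second claim would give $\Eopt(\delta)=O(e^{-c\Lambda_\delta}+e^{-t_*(1+\eta)\Lambda_\delta})$, which is false for small $t_*$.
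\end{proof}

Degenerate designs cannot restore a H\"older rate in three dimensions.

\begin{proposition}\label{prop:universal}
Let only Assumption~\ref{ass:data} hold, with $d=3$. Then $\Eopt(\delta)\ge\exp\big(-c(L/\log L)^{2/3}\big)$ for small $\delta$.
\end{proposition}
\begin{proof}
Let $n:=\lceil4L/\log L\rceil$. Choose a unit vector $u$ in the span of $\phi_1,\dots,\phi_{Mn+1}$ with $\sum_ju_j\lambda_j^l\Phi_j=0$ for $0\le l<n$. The eigenvalues involved are at most $cn^{2/3}$. Taylor's formula for $e^{-\lambda_jt}$ gives $\|Hu\|\le n^c(cn^{2/3})^n/n!\le c^nn^{-n/3}\le\delta$. Moreover $\|u\|_{L^\infty}\le n^c$ and $\|e^{-t_*A}u\|\ge\exp(-cn^{2/3})$. Apply Lemma~\ref{lem:reduction}.
\end{proof}

\begin{remark}
Let Assumptions~\ref{ass:data} and~\ref{ass:nd} hold and take $t_*=T$. The theorems then quantify the lack of observability mentioned in the introduction. The best constant in
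\[
\|e^{-TA}u\|\le C(\eps)\|Hu\|+\eps\|u\|
\]
is $C(\eps)=\sup_{\delta>0}(E_2(\delta)-\eps)/\delta$. As $\eps\to0$, we get $C(\eps)=\eps^{1-1/\theta(T,T)+o(1)}$ for $d=2$, and $\log C(\eps)\sim\log^2(1/\eps)/(128\pi\nu^2T^3)$ for $d=3$.
\end{remark}

\section{Verification of the nondegeneracy assumption}\label{sec:generic}
In this section $A=-\Delta+V$, and we admit $d=1$ in the following definition.

\begin{definition}
A point $x\in\Omega$ is \emph{good} if for every $\eps>0$ there is $c$ with $|\phi_j(x)|\ge\exp(-c\lambda_j^{1/2+\eps})$ for all $j$. The operator $A$ is \emph{regular} if it satisfies \textup{(A1)} and \textup{(A2)} and almost every point is good.
\end{definition}
The Dirichlet Laplacian on an interval is regular. Indeed, by the Borel--Cantelli lemma, almost every $s$ satisfies $|\sin(ms)|\ge cm^{-2}$ for all $m\ge1$.

\subsection{A single station}
For $S\subset W_\lambda$, let $\Van(S)$ be the modulus of the Vandermonde determinant of the points $\zeta_j$, $j\in S$.

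\begin{lemma}\label{lem:van}
Let \textup{(A1)} and \textup{(A2)} hold, and let sets $W'\subset W_\lambda$ satisfy
\begin{equation}\label{eq:equi}
\#\{j\in W':\xi_j\le\xi\}=\tfrac{1+\xi}2n_\lambda+O(n_\lambda\lambda^{-1/8})\quad\text{uniformly in }\xi\in[-1,1].
\end{equation}
For large $\lambda$ and admissible $n$ there is $S\subset W'$ with $\#S=n$ and $\Van(S)\ge\exp(-n^2\lambda^{-1/9})$.
\end{lemma}
\begin{proof}
We have $n\le n':=\#W'$. Let $S$ consist of the elements of $W'$ with ranks $\lceil ln'/n\rceil$, $1\le l\le n$. By~\eqref{eq:equi}, the $l$th point $\zeta_j$ lies within $O(\lambda^{-1/8})$ of $-e^{2\pi il/n}$. The Vandermonde determinant of these reference points has modulus $n^{n/2}\ge1$, and we compare the two products factor by factor. Let $k_0:=cn\lambda^{-1/8}$ with $c$ large, and consider two indices at cyclic distance $k$. If $k>k_0$, the ratio of the factors is at least $1-k_0/(2k)$. If $k\le k_0$, it is at least $\exp(-\lambda^{o(1)})$ by~\eqref{eq:sep}. Hence $\log\Van(S)\ge-cnk_0(\log n+\lambda^{o(1)})$.
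\end{proof}

\begin{corollary}\label{cor:one}
If \textup{(A1)} and \textup{(A2)} hold, $M=1$ and $x_1$ is good, then Assumption~\ref{ass:nd} holds.
\end{corollary}
\begin{proof}
By~\eqref{eq:count}, Lemma~\ref{lem:van} applies to $W'=W_\lambda$. The minor with rows $S$ has modulus $\Van(S)\prod_{j\in S}|\phi_j(x_1)|$. Since $n\ge\lambda^{3/5}$, the product is at least $\exp(-n^2\lambda^{-1/10+o(1)})$. As $2\gamma=1/15$, (A4) follows.
\end{proof}

\subsection{Arbitrarily many stations in product domains}
The idea is to assign to each station its own band of wave numbers in the first variable.

\begin{proposition}\label{prop:product}
Let $d\in\{2,3\}$ and let $A'$ be regular on $\Omega'\subset\R^{d-1}$. For almost every $\tau>0$, the operator $A=-\partial_s^2+A'$ on $\Omega=(0,\tau)\times\Omega'$ is regular, and Assumption~\ref{ass:nd} holds for every $M$ and almost every $(x_1,\dots,x_M)\in\Omega^M$.
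\end{proposition}
\begin{proof}
Primes refer to $A'$. The eigenvalues of $A$ are $(\pi m/\tau)^2+\lambda'_l$ with $m,l\ge1$, and the eigenfunctions are $\sqrt{2/\tau}\sin(\pi ms/\tau)\phi'_l(x')$. In particular, almost every point is good.

\emph{Gaps.} Let $\pi^2/\tau^2$ vary in a compact subinterval of $(0,\infty)$. There are $O(\lambda^d)$ pairs of eigenvalues that can lie below $\lambda$. If the two values of $m$ differ, the pair is closer than $\lambda^{-5}$ only for a parameter set of measure at most $2\lambda^{-5}$. If they agree, (A2) for $A'$ applies. The Borel--Cantelli lemma gives (A2) for almost every $\tau$, and we fix such a $\tau$.

\emph{Counting.} We sum~\eqref{eq:weyl} for $A'$ over $m$ and compare the sum with an integral. For $0\le\alpha<\alpha'\le\infty$ and $y$ near $1$, the number of eigenvalues up to $y\lambda$ with $\alpha\sqrt\lambda<\pi m/\tau\le\alpha'\sqrt\lambda$ is
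\begin{equation}\label{eq:bands}
\frac{\tau c_{d-1}\mathcal V'}\pi\,\lambda^{d/2}\int_\alpha^{\alpha'}(y-\xi^2)_+^{(d-1)/2}\,d\xi+O(\lambda^{(d-1)/2}).
\end{equation}
The choice $\alpha=0$, $\alpha'=\infty$ gives (A1) with $\mathcal V=\tau\mathcal V'$. Let $\alpha_1<\dots<\alpha_{M-1}$ divide $(0,1)$ into $M$ parts of equal mass for the weight $(1-\xi^2)^{(d-3)/2}$, and put $\alpha_0:=0$, $\alpha_M:=\infty$. For each band $(\alpha_{k-1},\alpha_k]$, the integral in~\eqref{eq:bands} is smooth near $y=1$. For $k=M$ this follows by subtracting the other bands from the total. The $M$ derivatives at $y=1$ are equal. Thus the bands split $W_\lambda$ into $M$ sets that satisfy~\eqref{eq:equi}. For admissible $n$, let $S_1,\dots,S_M$ be their subsets from Lemma~\ref{lem:van}.

\emph{The minor.} Write $x_k=(s_k,x_k')$ and fix good points $x_k'$ of $A'$. The minor $\mathcal D$ of $X_{\lambda,n}$ with rows $S_1\cup\dots\cup S_M$ is a Laurent polynomial in the variables $\eta_k:=e^{i\pi s_k/\tau}$, of degree $O(n\sqrt\lambda)$ in each. Expand it along the $M$ blocks of columns that belong to the stations. The terms correspond to the partitions of the rows into sets $S_1',\dots,S_M'$ of size $n$, and have moduli
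\[
\prod_{k=1}^M\Van(S_k')\prod_{j\in S_k'}|\phi_j(x_k)|.
\]
The values of $m$ increase strictly from one band to the next. Hence the highest power of $\eta_M$ arises only for $S_M'=S_M$. Among those terms, the highest power of $\eta_{M-1}$ arises only for $S_{M-1}'=S_{M-1}$, and so on. The lexicographically leading coefficient of $\mathcal D$ therefore comes from a single term. If $l(j)$ denotes the index $l$ that belongs to $\phi_j$, its modulus is
\[
\mathcal D_0:=\prod_{k=1}^M\Van(S_k)\prod_{j\in S_k}\frac{|\phi'_{l(j)}(x_k')|}{\sqrt{2\tau}}\ge\exp(-n^2\lambda^{-1/11}).
\]
A monic polynomial of degree at most $D$ has modulus at least $\lambda^{-5D}$ at distance $\lambda^{-5}$ or more from its zeros. We apply this to the successive leading coefficients of $\mathcal D$, in the variables $\eta_1,\dots,\eta_M$. It follows that
\[
|\mathcal D|\ge\mathcal D_0\exp(-cn\sqrt\lambda\log\lambda)\ge\exp(-n^2\lambda^{-2\gamma})
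\]
for all $(s_1,\dots,s_M)$ outside a set of measure $O(n\lambda^{-9/2})$. Since $n\le c\lambda^{9/8}$, these measures are summable over $n$ and $\lambda$. By the Borel--Cantelli lemma and Fubini's theorem, (A4) holds for almost every network. Finally, (A3) holds as soon as $x_1$ is good.
\end{proof}

\subsection{Arbitrary smooth domains}
To obtain (A2) we perturb the potential randomly. Level spacing for continuum random operators is delicate, see~\cite{DE}. Here we may use arbitrarily narrow bumps, which reduces the problem to Minami's estimate~\cite{Min} for rank one perturbations. For that estimate we follow the argument of~\cite{CGK}.

\begin{proposition}\label{prop:potential}
Let $\Omega\subset\R^d$, $d\in\{2,3\}$, be a bounded domain with smooth boundary. The potentials for which $-\Delta+V$ is regular are dense in $\{V\in C^\infty(\bar\Omega):V\ge0\}$.
\end{proposition}
\begin{proof}
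Weyl's law~\eqref{eq:weyl} holds for the Dirichlet Laplacian~\cite{See}, and a bounded potential shifts the eigenvalues by $O(1)$. So (A1) holds for every $V$.

\emph{Good points.} Let $V\ge0$ be smooth, and let $\varphi>0$ solve $(-\Delta+V)\varphi=0$ with boundary value $1$. The functions $\phi_j/\varphi$ are the Dirichlet eigenfunctions of $-\varphi^{-2}\Div\varphi^2\nabla$. By the spectral inequality for such operators~\cite{BM}, their supremum on any fixed ball is at least $e^{-c\sqrt{\lambda_j}}$. The functions $v(x,s):=e^{s\sqrt{\lambda_j}}\phi_j(x)/\varphi(x)$ solve $\Div(\varphi^2\nabla v)=0$ in $\Omega\times\R$. On a fixed small cube $Q$, their doubling index $\log(\sup_{2Q}|v|/\sup_Q|v|)$ is thus at most $c\sqrt{\lambda_j}$. The Remez inequality of Logunov and Malinnikova~\cite{LM} then states that
\[
\sup_Q|v|\le c\,(c|Q|/|E|)^{c\sqrt{\lambda_j}}\sup_E|v|\quad\text{for measurable }E\subset Q,\ |E|>0.
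\]
Hence the set where $|\phi_j|<\exp(-\sqrt{\lambda_j}\log^2\lambda_j)$ has, locally, measure $O(\exp(-c\log^2\lambda_j))$. This is summable, so almost every point is good.

\emph{Gaps.} Let $V_0\ge0$ be smooth. Let $\mathcal P_m$ consist of the points of $\Omega\cap e^{-m^2}\mathbb Z^d$ at distance more than $e^{-m^2}$ from $\partial\Omega$. For $p\in\mathcal P_m$, let $\chi_{m,p}\ge0$ be a standard mollifier with center $p$ and radius $e^{-m^4}$. With independent variables $\xi_{m,p}$, uniformly distributed in $[0,1]$, set
\[
V:=V_0+\sum_{m\ge m_0}V_m,\qquad V_m:=e^{-m^5}\sum_{p\in\mathcal P_m}\xi_{m,p}\chi_{m,p}.
\]
The series converges in $C^\infty(\bar\Omega)$, and it is arbitrarily small if $m_0$ is large. It suffices to prove (A2) almost surely.

Fix a large $m$, condition on all other levels, and drop the index $m$ from $\xi_{m,p}$. Let $(\lambda_j',\phi_j')_{j\le J}$ be the eigenpairs of $A-V_m$ with $\lambda_j'\le2^{m+2}$, let $\Pi$ be the projection onto their span, and put $v_p:=(\phi_j'(p))_{j\le J}$. By~\eqref{eq:basic} and elliptic regularity, $J$ and $\|\phi_j'\|_{C^1}$ are at most $e^{cm}$. A Riemann sum gives $e^{-dm^2}\sum_pv_pv_p^\top=\mathrm{Id}+o(1)$, and so $\sum_pv_pv_p^\top\ge\mathrm{Id}$. As quadratic forms,
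\[
A\ge(\Pi A\Pi-\|V_m\|_{L^\infty}^2\Pi)+(2^{m+2}-1)(1-\Pi).
\]
By the min-max principle, the eigenvalues $\lambda_j\le2^{m+1}$ of $A$ therefore differ from those of its compression to the range of $\Pi$ by at most $\|V_m\|_{L^\infty}^2$. Replacing the mollifiers by point masses, we see that $e^{m^5}\lambda_j$ lies within $e^{-m^4/2}$ of the $j$th eigenvalue of
\[
Y:=e^{m^5}\operatorname{diag}(\lambda_j')+\sum_p\xi_pv_pv_p^\top.
\]

Let $n_{\mathcal J}$ be the number of eigenvalues of $Y$ in an interval $\mathcal J$, and let $D:=\#\mathcal P_m\le ce^{dm^2}$. Then $n_{\mathcal J}\le\sum_pv_p^\top\mathbf 1_{\mathcal J}(Y)v_p$. By spectral averaging~\cite[Chapter~11]{Sim}, the integral of the $p$th term over $\xi_p\in\R$ is at most $|\mathcal J|$. Hence $\mathbb E\,n_{\mathcal J}\le D|\mathcal J|$. Let $n_{\mathcal J}^{(p)}$ be the count after $\xi_p$ is replaced by an independent copy. Interlacing gives $n_{\mathcal J}-1\le n_{\mathcal J}^{(p)}$, and thus
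\[
\mathbb E\big[n_{\mathcal J}(n_{\mathcal J}-1)\big]\le\sum_p\mathbb E\big[v_p^\top\mathbf 1_{\mathcal J}(Y)v_p\;n_{\mathcal J}^{(p)}\big]\le D^2|\mathcal J|^2.
\]
The spectrum of $Y$ lies in $J$ intervals of length $De^{cm}$ that do not depend on the $\xi_p$. Cover them by overlapping intervals of length $2e^{-m^3}$. The probability that two eigenvalues of $Y$ are closer than $e^{-m^3}$ is then at most $D^3e^{cm-m^3}$, which is summable. Almost surely, for all large $m$, the eigenvalues of $A$ below $2^{m+1}$ are thus separated by $\frac12e^{-m^5-m^3}$. This implies (A2).
\end{proof}

We collect the cases in which the error rates are now established without further hypotheses.

\begin{theorem}\label{thm:generic}
Let Assumption~\ref{ass:data} hold. In each of the following cases, Assumption~\ref{ass:nd} is satisfied for almost every $(x_1,\dots,x_M)\in\Omega^M$, with $\nu=M/|\Omega|$.
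\begin{enumerate}
\item $A=-\Delta$, $\Omega$ is a rectangle or a box whose side lengths lie outside a set of measure zero, and $M\ge1$ is arbitrary.
\item $\Omega=(0,\tau)\times\Omega'$ with any smooth bounded domain $\Omega'\subset\R^2$, and $A=-\Delta+V(x')$. Here $V$ belongs to a dense set of nonnegative smooth potentials, $\tau$ lies outside a null set that depends on $V$, and $M\ge1$ is arbitrary.
\item $\Omega\subset\R^d$, $d=2,3$, is any smooth bounded domain, $A=-\Delta+V$ with $V$ in a dense set of nonnegative smooth potentials, and $M=1$.
\end{enumerate}
For these networks and all $T,t_*>0$, both $\Err$ and $\Eopt$ obey~\eqref{eq:law2} if $d=2$ and~\eqref{eq:law3} if $d=3$.
\end{theorem}
\begin{proof}
For the first case, start from an interval and apply Proposition~\ref{prop:product} once or twice. For the second, combine Propositions~\ref{prop:potential} and~\ref{prop:product}. For the third, combine Proposition~\ref{prop:potential} with Corollary~\ref{cor:one}. Assumption~\ref{ass:nd} involves neither $T$ nor $t_*$, so Theorems~\ref{thm:2d} and~\ref{thm:3d} give the last statement.
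\end{proof}

\end{document}
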